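# Dynamic optimal portfolio with maximum absolute deviation model and positive disaster levels

Claude

*Autonomous unpublished manuscript*

**Abstract** We solve the multiperiod maximum absolute deviation model of Yu and Wang for arbitrary nonnegative disaster levels, with or without a riskless asset. Their theorem covers zero disaster levels and risky assets only, and they left both extensions open. As in their model, returns are independent over time, short selling is excluded, and the risk limit of each period refers to expected wealth. We also assume limited liability. For $n$ assets and $T$ periods, we give the exact feasibility condition and an explicit optimal strategy with fewer than $2n$ target levels per period. The value function can have $2^{T-1}$ linear pieces even for two assets, yet the strategy is always computable in $O(nT^2\log n)$ arithmetic operations. Under a sign condition, there are only $O(nT)$ pieces and $O(nT\log(nT))$ operations suffice. For nonnegative mean returns and nonincreasing disaster levels below the initial wealth, we also bound the probability of bankruptcy over the whole horizon, with the best possible constant.

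**Keywords** Portfolio optimization · Dynamic programming · Maximum absolute deviation · Bankruptcy control

**Mathematics Subject Classification** 91G10 · 90C39 · 90C05

## 1 Introduction

An investor with a long horizon revises the portfolio many times and has to stay solvent between revisions. The single period theory of Markowitz (1959) addresses neither point. Li and Ng (2000) carried the mean-variance model over to many periods, and Zhu et al. (2004) added a limit on the risk of bankruptcy in each period.

Another line of work replaces the variance by risk functions that lead to linear programs. Konno and Yamazaki (1991) used the absolute deviation of the portfolio return. Cai et al. (2000) proposed the maximum absolute deviation

$$l_\infty(x)=\max_{1\le j\le n}E|R_jx_j-E(R_j)x_j|$$

and solved the single period problem by ranking the assets according to their mean returns.

Yu et al. (2005) extended this solution to many periods, and Yu et al. (2010) studied a risk limit in each period. Yu and Wang (2012) combined the limits with a penalty on the total risk. Their main results, Theorems 2 and 3 of that paper, give the optimal strategy in closed form. They assume that all assets are risky and that the disaster level $b_t$, the wealth at or below which the investor is bankrupt, is zero. They posed the removal of both restrictions as open problems, and we know of no later solution.

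The restriction $b_t=0$ is serious. If short selling is excluded and all return rates exceed $-1$, wealth never reaches zero. It is also the restriction on which their method depends. For $b_t=0$ the problem is homogeneous in wealth, so the value function is linear and a single number summarizes the future. For $b_t>0$ this fails.

In this paper we remove both restrictions. Under the assumptions of Sect. 2 we obtain the following results.

- Theorem 1 gives a necessary and sufficient condition for feasibility and an explicit optimal strategy. It contains the problem of Yu and Wang as a special case.
- Theorem 2 shows that the value function has $O(n2^T)$ linear pieces, and that $2^{T-1}$ pieces occur for $n=2$. A recursion that writes the value function out can therefore take exponential time. Under the sign condition (3.9) there are only $O(nT)$ pieces.
- Theorem 3 computes the strategy in $O(nT^2\log n)$ operations in all cases. Under (3.9) the count is $O(nT\log(nT))$, nearly linear in the number of data.
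- Proposition 1 bounds the probability of bankruptcy over the whole horizon, when mean returns are nonnegative or the limit refers to end-of-period expected wealth.

Several of our tools have precedents. The ranked portfolios are those of Cai et al. (2000). The target levels resemble the order-up-to levels for convex costs in inventory theory (Karlin 1958). Our exponential example is in the spirit of the sparse deformed cubes of Gärtner et al. (2013). Exact recursions on piecewise linear functions of one variable were studied by Tseng and Luo (1996) and Girard (2026), in settings where the number of pieces grows only additively. The tree used for our faster bound follows Agarwal et al. (2010).

Our problem reduces to a linear program, so polynomial solvability is not the issue. A strongly polynomial algorithm for all linear programs has even been announced, with a bound of degree 50 (arXiv:2612.15390). What we add is the explicit strategy and the small exponents. The key observation is that the optimal rule of each period has only $O(n)$ pieces, however many the value function has, and that the target levels can be computed from these rules alone.

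Section 2 sets up the model and states the bankruptcy bound. Section 3 presents the optimal strategy, Sect. 4 gives the algorithm and an example, and Sect. 5 concludes. The longer proofs are in the Appendix.

## 2 Notations and model

There are $n\ge2$ assets and $T$ periods, and the initial wealth is $V_0=W_0>0$. Information is described by a filtration $(\mathcal F_t)$. The vector $R_t=(R_{t1},\dots,R_{tn})'$ of return rates is integrable, $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. Put

$$r_{tj}=E(R_{tj}),\qquad q_{tj}=E|R_{tj}-r_{tj}|.$$

We assume limited liability, $R_{tj}\ge-1$, and also $r_{tj}>-1$. An asset with $q_{tj}=0$ is riskless. Such assets are allowed but not required.

A strategy consists of $\mathcal F_{t-1}$-measurable vectors $x_t$ of invested amounts such that

$$x_t\ge0,\qquad \sum_{j=1}^n x_{tj}=V_{t-1},\qquad V_t=V_{t-1}+R_t'x_t. \tag{2.1}$$

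The risk of period $t$ is

$$w_t=\max_{1\le j\le n}E|R_{tj}x_{tj}-r_{tj}x_{tj}|. \tag{2.2}$$

Given disaster levels $b_t\ge0$, tolerances $\varepsilon_t>0$ and a weight $\theta\in[0,1]$, we impose

$$w_t\le\varepsilon_t\big[\theta E(V_t)+(1-\theta)E(V_{t-1})-b_t\big],\qquad t=1,\dots,T. \tag{2.3}$$

For $\lambda\in(0,1)$ the problem is

$$P\quad\begin{cases}\min\ \dfrac{\lambda}{T}\displaystyle\sum_{t=1}^Tw_t-(1-\lambda)E(V_T)\\[2mm] \text{s.t. (2.1)–(2.3).}\end{cases}$$

Equivalently, we maximize $E(V_T)-\kappa\sum_tw_t$, where $\kappa=\lambda/(T(1-\lambda))$.

The choice $\theta=0$, $b_t=0$ gives problem $P_1$ of Yu and Wang (2012). The choice $\theta=1$ gives the constraint $nw_t\le\alpha_t(E(V_t)-b_t)$, with $\alpha_t=n\varepsilon_t$, which they derive before simplifying it and setting $b_t=0$.

Their estimate of the bankruptcy probability treats earlier wealth as known. The next proposition is unconditional and covers all periods together.

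**Proposition 1** *Let a feasible strategy invest nonrandom proportions of current wealth. Suppose that $\theta=1$ or that all $r_{tj}\ge0$, and that $\gamma_t=1-b_t/E(V_t)>0$ for all $t$. Then, for $1\le\tau\le T$,*

$$\Pr(V_t\le b_t\text{ for some }1\le t\le\tau)\le\frac n2\sum_{s=1}^{\tau}\frac{\varepsilon_s\gamma_s}{\min_{s\le t\le\tau}\gamma_t}. \tag{2.4}$$

*In particular, if all $r_{tj}\ge0$ and $W_0>b_1\ge\dots\ge b_T$, the probability is at most $\frac12\sum_{s\le\tau}\alpha_s$. In this last bound the constant $\frac12$ cannot be lowered, for any $n$ and $\tau$.*

The optimal strategy found below invests nonrandom proportions.

## 3 Optimal strategy for the portfolio model

We begin with a single period and omit the index $t$. A portfolio is a vector $\pi\ge0$ with $\sum_j\pi_j=1$. Its mean growth is $1+r'\pi$ and its risk is $\max_jq_j\pi_j$.

Number the assets so that $r_1\ge\dots\ge r_n$. For $k=1,\dots,n$ define a portfolio $\pi^{(k)}$, with risk $\rho_k$, as follows. If $q_1,\dots,q_k>0$, put

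$$\rho_k=\Big(\sum_{j\le k}\frac1{q_j}\Big)^{-1},\qquad \pi^{(k)}_j=\frac{\rho_k}{q_j}\ \ (j\le k),\qquad \pi^{(k)}_j=0\ \ (j>k).$$

Otherwise $\pi^{(k)}$ holds only the first riskless asset, and $\rho_k=0$. The reversed numbering gives $n$ further portfolios. We call all $2n$ of them *ranked portfolios*.

Let $h_t$ be the lower convex envelope of their points (mean growth, risk). Its vertices have abscissas $0<g_{t0}<\dots<g_{tm}$, where $m=m_t<2n$. Write

$$h_t(g)=a_{tk}+s_{tk}g\quad\text{on }[g_{t,k-1},g_{tk}],\qquad s_{t1}<\dots<s_{tm}.$$

If all means are equal, take $m=1$, $g_{t0}=g_{t1}$ and $s_{t1}=0$. Attach to each vertex a ranked portfolio that produces it, and define $\pi_t(g)$ by linear interpolation between adjacent vertices.

**Lemma 1** *The least risk of a portfolio with mean growth $g\in[g_{t0},g_{tm}]$ is $h_t(g)$, and $\pi_t(g)$ attains it.*

Define $H_t(u,v)=\max_k(a_{tk}u+s_{tk}v)$. This equals $u\,h_t(v/u)$ when $u>0$ and $v/u\in[g_{t0},g_{tm}]$. Let

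$$K_t=\big\{(u,v):\ u\ge0,\ \ g_{t0}u\le v\le g_{tm}u,\ \ H_t(u,v)\le\varepsilon_t[\theta v+(1-\theta)u-b_t]\big\},$$

and introduce the auxiliary problem

$$P'\quad\begin{cases}\max\ v_T-\kappa\displaystyle\sum_{t=1}^TH_t(v_{t-1},v_t)\\[2mm] \text{s.t. } v_0=W_0,\quad (v_{t-1},v_t)\in K_t,\quad t=1,\dots,T.\end{cases}$$

**Lemma 2** *$P$ is feasible if and only if $P'$ is. If $(v_t)$ is optimal for $P'$, then*

$$x_t=V_{t-1}\,\pi_t(v_t/v_{t-1}) \tag{3.1}$$

*is optimal for $P$, and $E(V_t)=v_t$.*

*Proof* Take a feasible strategy and put $v_t=E(V_t)$. By independence and $x_t\ge0$,

$$v_t=\sum_j(1+r_{tj})E(x_{tj})>0,\qquad w_t=\max_jq_{tj}E(x_{tj}).$$

Lemma 1, applied to the portfolio $E(x_t)/v_{t-1}$, gives $w_t\ge H_t(v_{t-1},v_t)$. So $(v_t)$ is feasible for $P'$, with objective at least $E(V_T)-\kappa\sum_tw_t$.

Conversely, let $(v_t)$ be feasible for $P'$. Limited liability keeps the wealth under (3.1) nonnegative. By induction, $E(V_t)=v_t$ and $w_t=H_t(v_{t-1},v_t)$. So (3.1) is feasible and has the same objective. □

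Put $\phi_t(g)=\varepsilon_t(\theta g+1-\theta)-h_t(g)$ on $[g_{t0},g_{tm}]$. For $u>0$, we have $(u,gu)\in K_t$ exactly when $u\phi_t(g)\ge\varepsilon_tb_t$. Feasibility therefore requires

$$\max_g\phi_t(g)\ge0\ \text{ for every }t,\ \text{ with strict inequality when }b_t>0. \tag{3.2}$$

Assume (3.2) and define

$$d_T=0,\qquad d_{t-1}=\min_{g:\ \phi_t(g)\ge0}\ \max\Big\{\frac{d_t}{g},\ \frac{\varepsilon_tb_t}{\phi_t(g)}\Big\}, \tag{3.3}$$

where $0/0=0$ and a positive number divided by $0$ is $+\infty$. By backward induction, the periods after $t$ are feasible from $v_t$ exactly when $v_t\ge d_t$.

The value functions $F_t$ on $[d_t,\infty)$ satisfy $F_T(v)=v$ and

$$F_{t-1}(u)=\max\{F_t(v)-\kappa H_t(u,v):\ (u,v)\in K_t,\ v\ge d_t\}. \tag{3.4}$$

Each $F_t$ is the optimal value of a linear program as a function of its right-hand side. It is thus continuous, concave and piecewise linear, with finitely many pieces.

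For $s_{tk}\ne\theta\varepsilon_t$ put

$$\ell_{tk}(u)=\frac{[(1-\theta)\varepsilon_t-a_{tk}]u-\varepsilon_tb_t}{s_{tk}-\theta\varepsilon_t}.$$

For $u\ge d_{t-1}$, the set $\{v:(u,v)\in K_t\}$ is the interval $[L_t(u),U_t(u)]$, where

$$L_t(u)=\max\Big\{g_{t0}u,\max_{k:\,s_{tk}<\theta\varepsilon_t}\ell_{tk}(u)\Big\},\qquad U_t(u)=\min\Big\{g_{tm}u,\min_{k:\,s_{tk}>\theta\varepsilon_t}\ell_{tk}(u)\Big\}. \tag{3.5}$$

An index with $s_{tk}=\theta\varepsilon_t$ constrains only $u$, and that constraint holds for $u\ge d_{t-1}$.

Finally, let $Y_t(\sigma)$ be any maximizer of $F_t(v)-\sigma v$ on $[d_t,\infty)$, or $+\infty$ if there is none. In the latter case that function is strictly increasing. The *target levels* are

$$y_{tk}=Y_t(\kappa s_{tk}),\qquad k=1,\dots,m_t. \tag{3.6}$$

An explicit recursion for them is given in (4.3).

**Theorem 1** *Problem $P$ is feasible if and only if (3.2) holds and $W_0\ge d_0$. In that case define, for $u\ge d_{t-1}$,*

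$$\Gamma_t(u)=\min\Big\{U_t(u),\ \max\Big\{L_t(u),\ \max_{1\le k\le m_t}\min\{g_{tk}u,\ y_{tk}\}\Big\}\Big\}. \tag{3.7}$$

(1) *The point $\Gamma_t(u)$ attains the maximum in (3.4). Hence (3.1), with $v_0=W_0$ and $v_t=\Gamma_t(v_{t-1})$, is optimal among all adapted strategies.*

(2) *The mean growth $\Gamma_t(u)/u$ is unimodal in $u>0$, that is, its upper level sets are intervals.*

(3) *The half-line $[d_{t-1},\infty)$ splits into $O(n)$ intervals, on each of which both $\Gamma_t(u)$ and $H_t(u,\Gamma_t(u))$ are affine.*

Throughout, the constants in $O(\cdot)$ are absolute. To compare Theorem 1 with the known case, put

$$\beta_{T+1}=1,\qquad \beta_t=\max\{\beta_{t+1}g-\kappa h_t(g):\ \phi_t(g)\ge0\}. \tag{3.8}$$

If all $b_t=0$, then $F_t(v)=\beta_{t+1}v$. Every target level can then be taken as $0$ or $+\infty$, and $\Gamma_t$ is linear. For $\theta=0$ and risky assets this is the situation of Yu and Wang (2012), and $(1-\lambda)\beta_t$ is the coefficient in their value function. The same numbers govern the size of the solution when $b_t>0$.

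**Theorem 2** *Assume (3.2).*

(1) *The function $F_0$ has $O(n2^T)$ linear pieces.*

(2) *If*

$$\beta_{t+1}\ge\kappa\theta\varepsilon_t,\qquad t=1,\dots,T, \tag{3.9}$$

*then every $\Gamma_t$ is nondecreasing and $F_0$ has $O(nT)$ linear pieces.*

(3) *For every $T\ge2$ and $\kappa\ge5$ there is an instance with two risky assets, nonnegative mean returns and $\theta=0$ in which $F_0$ has at least $2^{T-1}$ linear pieces.*

For $\theta=0$, condition (3.9) reads $\beta_{t+1}\ge0$. It corresponds to Cases 1 and 3 in Theorem 3 of Yu and Wang (2012). The instance in part (3) belongs to their Case 2.

**Corollary 1** *Suppose that each period has a riskless asset, with rate $r_t^0$. Then (3.2) holds. Condition (3.9) holds if $\theta=0$. It also holds for any $\theta$ if $r_t^0\ge0$ and $\kappa\varepsilon_t\le1$ for all $t$.*

*Proof* We have $h_t(1+r_t^0)=0$, so $\phi_t(1+r_t^0)>0$ and $\beta_t\ge\beta_{t+1}(1+r_t^0)$. Hence $\beta_{t+1}\ge\prod_{s>t}(1+r_s^0)$. □

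The form of the strategy also survives serial dependence through observed market states, provided that risk is measured given those states.

**Corollary 2** *Let $\xi_0,\dots,\xi_{T-1}$ be finitely valued with any joint law and $\xi_0$ constant, and write $\xi^t=(\xi_0,\dots,\xi_t)$. Suppose that, given $\xi^{T-1}$, the $R_t$ are independent and the law of $R_t$ depends only on $\xi^{t-1}$. Let $x_t$ depend on $\xi^{t-1},R_1,\dots,R_{t-1}$. Take $r_t$, $q_t$ and the expectations in (2.2)–(2.3) conditionally on $\xi^{t-1}$, and maximize $E(V_T-\kappa\sum_tw_t)$.*

*If limited liability, $r_{tj}>-1$ and (3.2) hold for every history, then Theorem 1 holds along each history. In the formulas of period $t$, one replaces $F_t$ by $E(F_t\mid\xi^{t-1})$ and $d_t$ by its largest possible value given $\xi^{t-1}$.*

## 4 Algorithm

By Theorem 2(3), we cannot afford to store $F_t$. We store the rules $\Gamma_t$ instead.

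Theorem 1(3) gives nodes $d_{t-1}=u_0<\dots<u_I<u_{I+1}=\infty$, with $I=O(n)$. On the cell between $u_i$ and $u_{i+1}$,

$$\Gamma_t(u)=A_iu+B_i,\qquad F_{t-1}(u)=F_t(A_iu+B_i)-\kappa C_iu+\text{const}, \tag{4.1}$$

where $C_i$ is the slope of $H_t(u,\Gamma_t(u))$.

Write $F'(u;+)$ and $F'(u;-)$ for right and left derivatives. Using the cell on the corresponding side of $u$, we get

$$F'_{t-1}(u;\pm)=A_i\,F'_t(A_iu+B_i;\ \pm\operatorname{sgn}A_i)-\kappa C_i. \tag{4.2}$$

The first term is omitted if $A_i=0$, and $F_T'=1$. The *table* of period $t$ lists the numbers $u_i,A_i,B_i,C_i$ and $p_i=F'_{t-1}(u_i;+)$. By concavity, $p_0\ge\dots\ge p_I$.

**Lemma 3** *The following choices are valid. Take $Y_T(\sigma)=0$ for $\sigma\ge1$ and $Y_T(\sigma)=+\infty$ for $\sigma<1$. If $p_0\le\sigma$, take $Y_{t-1}(\sigma)=u_0$. Otherwise let $i$ be the last index with $p_i>\sigma$, and take*

$$Y_{t-1}(\sigma)=\begin{cases}u_{i+1},&A_i=0,\\[1mm] \operatorname{median}\Big\{u_i,\ \dfrac{Y_t\big((\sigma+\kappa C_i)/A_i\big)-B_i}{A_i},\ u_{i+1}\Big\},&A_i\ne0.\end{cases} \tag{4.3}$$

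*Proof* The first two choices are immediate. In the remaining case, $F_{t-1}(u)-\sigma u$ increases to the left of $u_i$ and does not increase to the right of $u_{i+1}$. It therefore suffices to maximize over cell $i$.

If $A_i=0$, the function is affine there with positive slope. If $A_i\ne0$, it equals $F_t(v)-\sigma'v$ up to a constant, where $v=A_iu+B_i$ and $\sigma'=(\sigma+\kappa C_i)/A_i$. This concave function of $v$ is maximized over a subinterval at the point nearest to $Y_t(\sigma')$. When $Y_t(\sigma')=+\infty$ it is strictly increasing, so the right endpoint is correct, or there is no maximizer if that endpoint is infinite. □

**Algorithm**

Step 0: Compute the vertices of every $h_t$. If (3.2) fails, stop: $P$ is infeasible. Otherwise set $t=T$.

Step 1: Compute the target levels (3.6) by Lemma 3, using the tables of the later periods.

Step 2: Compute $d_{t-1}$ from (3.3), and the cells and their coefficients from (3.7).

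Step 3: Complete the table of period $t$ by computing each $p_i$ from (4.2).

Step 4: If $t>1$, decrease $t$ by one and return to Step 1.

Step 5: If $W_0<d_0$, then $P$ is infeasible. Otherwise put $v_0=W_0$ and $v_t=\Gamma_t(v_{t-1})$, and output (3.1).

**Theorem 3** (1) *Given the means, deviations and parameters, the algorithm solves $P$ in $O(nT^2\log n)$ arithmetic operations and comparisons. For rational data, all numbers computed have polynomial encoding length.*

(2) *Under (3.9), $P$ can be solved in $O(nT\log(nT))$ arithmetic operations and comparisons.*

*In both cases, each further value of $W_0$ needs only $O(nT)$ operations.*

**Example 1** Let $T=2$, $\theta=0$ and $\lambda=2/3$, so that $\kappa=1$. Let $\varepsilon_t=1/4$ and $b_t=60$. One asset is riskless with rate zero. The other has $(r,q)=(0.1,0.12)$ in period 1 and $(r,q)=(0.2,0.1)$ in period 2. Then $s_{11}=1.2$, $s_{21}=0.5$ and $d_0=d_1=60$.

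In period 2 we find $y_{21}=+\infty$ and

$$\Gamma_2(u)=\min\{1.5u-30,\ 1.2u\},\qquad F_1(u)=\min\{1.25u-15,\ 1.1u\}.$$

Since $1.1<s_{11}<1.25$, the target level of period 1 is $y_{11}=100$. Thus

$$\Gamma_1(u)=\begin{cases}(29u-300)/24,&60\le u\le2700/29,\\ 100,&2700/29\le u\le100,\\ u,&u\ge100.\end{cases}$$

**Table 1** Optimal strategy in Example 1

| $W_0$ | Risky amount in period 1 | $E(V_1)$ | $E(V_2)$ | $w_1$ | $w_2$ |
|---|---|---|---|---|---|
| 72 | 25 | 74.5 | 81.75 | 3 | 3.625 |
| 84 | 50 | 89 | 103.5 | 6 | 7.25 |
| 96 | 40 | 100 | 120 | 4.8 | 10 |
| 110 | 0 | 110 | 132 | 0 | 11 |

With $b_t=0$ the investor takes no risk in period 1, because $\beta_2=1.1<s_{11}$. With $b_t=60$ that choice is strictly suboptimal for $60<W_0<100$, since early growth relaxes the later limit. Hence the solution cannot be obtained by cutting the strategy for $b_t=0$ back to the tighter limit.

## 5 Conclusion

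We have solved the maximum absolute deviation model with arbitrary nonnegative disaster levels and optional riskless assets. The optimal strategy mixes two ranked portfolios in each period and is determined by fewer than $2n$ target levels per period. For independent returns it can be computed quickly even when the value function is exponentially large.

The limit (2.3) refers to expected wealth, as in the original model. Limits on realized wealth and exact chance constraints lead to different problems, which we have not solved. We also claim no operation count for the market states of Corollary 2.

## Appendix

**Proof of Proposition 1** The idea is that of the inequality of Hájek and Rényi (1955), with first moments in place of variances. Put $v_t=E(V_t)$ and $M_t=V_t/v_t$. Since the proportions are nonrandom,

$$M_0=1,\qquad M_s-M_{s-1}=(R_s-r_s)'x_s/v_s.$$

This increment has mean zero. Let $Z_s$ be its negative part. Under either hypothesis, (2.3) implies $w_s\le\varepsilon_s(v_s-b_s)$. Hence

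$$E(Z_s)=\tfrac12E|M_s-M_{s-1}|\le\frac{nw_s}{2v_s}\le\frac n2\,\varepsilon_s\gamma_s.$$

Put $\gamma_s^*=\min_{s\le t\le\tau}\gamma_t$. If $V_t\le b_t$ for some $t\le\tau$, then $\sum_{s\le t}Z_s\ge1-M_t\ge\gamma_t$. As $\gamma_s^*\le\gamma_t$ for $s\le t$, it follows that $\sum_{s\le\tau}Z_s/\gamma_s^*\ge1$. Markov's inequality gives (2.4). In the special case, $v_t$ is nondecreasing and $b_t$ is nonincreasing, so $\gamma_s^*=\gamma_s>0$.

For sharpness take $W_0=1$ and $b_t=1/2$. In each period let all assets have the same return. It equals $-1/2$ with probability $p$, $Q/2$ with probability $p/Q$, and $0$ otherwise. Then $r_{tj}=0$ and $q_{tj}=p$. With $\varepsilon_t=2p/n$, equal weights are feasible and the bound is $\tau p$.

Bankruptcy occurs by time $\tau$ if there is no upward move and at least one downward move. The probability of this event tends to $1-(1-p)^\tau$ as $Q\to\infty$. Its ratio to $\tau p$ tends to $1$ as $p\to0$. □

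**Proof of Lemma 1** Risk is convex, so the risk of $\pi_t(g)$ is at most $h_t(g)$. Conversely, let $\pi$ have mean growth $g$ and risk $z$. We have $\rho_n\le z$, because either $\rho_n=0$ or $1=\sum_j\pi_j\le z/\rho_n$. Let $l$ be the first index with $\rho_l\le z$.

If $l=1$, put $\pi^+=\pi^{(1)}$. Otherwise write $z=\mu\rho_{l-1}+(1-\mu)\rho_l$ with $\mu\in[0,1]$, and put $\pi^+=\mu\pi^{(l-1)}+(1-\mu)\pi^{(l)}$. In both cases $\pi_j^+=z/q_j\ge\pi_j$ for $j<l$, and $\pi_j^+=0$ for $j>l$. Therefore

$$r'(\pi^+-\pi)=\sum_j(r_j-r_l)(\pi_j^+-\pi_j)\ge0.$$

So the convex hull of the $2n$ points contains a point of height at most $z$ and abscissa at least $g$. The reversed numbering gives such a point with abscissa at most $g$. Hence $h_t(g)\le z$. □

**Proof of Theorem 1** The feasibility criterion follows from Lemma 2 and (3.2)–(3.3). We omit the index $t$ where possible. Since the $s_k$ increase strictly and $F_t$ is concave, $y_1\ge\dots\ge y_m\ge d_t$. Put

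$$\hat v(u)=\max\Big\{g_0u,\ \max_k\min\{g_ku,y_k\}\Big\}.$$

As $L(u)\ge g_0u$, the number $\Gamma(u)$ is the point of $[L(u),U(u)]$ nearest to $\hat v(u)$.

(1) Fix $u\ge d_{t-1}$. Consider $J(v)=F_t(v)-\kappa H_t(u,v)$ on the interval $[\max\{g_0u,d_t\},g_mu]$. This interval is nonempty. It contains $\hat v(u)$, because $\hat v(u)\ge\min\{g_mu,y_m\}\ge d_t$.

Let $v$ be a point of the interval with $g_{i-1}u\le v<g_iu$. Then

$$J'(v;+)=F_t'(v;+)-\kappa s_i,$$

which is nonnegative if $v<y_i$ and nonpositive if $v\ge y_i$. There are two cases.

- If $v<\hat v(u)$, then $v<\min\{g_ku,y_k\}$ for some $k$. This forces $k\ge i$, so $v<y_k\le y_i$.
- If $v\ge\hat v(u)$, then $v\ge\min\{g_iu,y_i\}$. This forces $v\ge y_i$.

Thus $J$ is nondecreasing to the left of $\hat v(u)$ and nonincreasing to its right. Since $u\ge d_{t-1}$, we have $U(u)\ge d_t$, and so $\Gamma(u)\ge d_t$. Hence $\Gamma(u)$ attains the maximum in (3.4), and Lemma 2 completes the proof of (1).

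(2) By (3.5), $U(u)/u$ is nondecreasing and $L(u)/u$ is nonincreasing. Also $\hat v(u)/u$ is nonincreasing. So $\Gamma(u)/u$ is the minimum of a nondecreasing and a nonincreasing function, and its upper level sets are intervals.

(3) With $y_0=+\infty$ and $y_{m+1}=0$,

$$\hat v(u)=\begin{cases}g_ku,&y_{k+1}/g_k\le u\le y_k/g_k,\quad k=0,\dots,m,\\ y_k,&y_k/g_k\le u\le y_k/g_{k-1},\quad k=1,\dots,m.\end{cases}$$

So $\hat v$ has at most $2m+1$ pieces. Each of $L$ and $U$ has at most $m+1$. Between consecutive breakpoints of these three functions, $\hat v$ crosses each of $L$ and $U$ at most once. Hence $\Gamma$ has $O(m)$ pieces.

Cut further at the endpoints of the intervals $\{u:\Gamma(u)/u\ge g_k\}$, which are given by (2). This adds at most two points for each $k$. On each resulting cell, $\Gamma(u)/u$ stays in one segment $[g_{k-1},g_k]$. There $H_t(u,\Gamma(u))=a_ku+s_k\Gamma(u)$ is affine. □

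**Proof of Corollary 2** Given $\xi^{T-1}$ the returns are independent, so the argument of Lemma 2 applies conditionally. The variables $x_t$, $V_{t-1}$ and $V_t$ are functions of $\xi^{t-1},R_1,\dots,R_t$. Conditioning on $\xi^{t-1}$ or on $\xi^{T-1}$ therefore gives the same means and the same risk.

The problem thus becomes $P'$ with $v_t$ a function of $\xi^{t-1}$ and with the expected objective. Its Bellman equation is (3.4) with the stated replacements. A finite average of concave piecewise linear functions is concave and piecewise linear on the intersection of their half-lines. The proof of Theorem 1 uses nothing else about $F_t$. □

**Proof of Theorem 2** Let $N_t$ be the number of kinks of $F_t$ in $(d_t,\infty)$, so $N_T=0$. By (4.1), a kink of $F_{t-1}$ is either one of the $O(n)$ nodes, or an interior point of a cell with $A_i\ne0$ that $\Gamma_t$ maps to a kink of $F_t$.

(1) The function $U$ is concave and nonnegative on a half-line, so it is nondecreasing. So is $\hat v$. Hence $\Gamma=\max\{L,\min\{U,\hat v\}\}$ is the maximum of a convex function and a nondecreasing function, and its lower level sets are intervals.

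Such a function takes a given value at no more than two points near which it is strictly monotone. Indeed, if there were three, a larger value would occur next to the middle one. Therefore $N_{t-1}\le2N_t+O(n)$, and $N_0=O(n2^T)$.

(2) Take an optimal path from $v_t=u$. Add to it an optimal path from $v_t=u'>0$ for the problem with all disaster levels zero. Since every $H_s$ is subadditive, the sum is feasible and

$$F_t(u+u')\ge F_t(u)+\beta_{t+1}u'.$$

So all slopes of $F_t$ are at least $\beta_{t+1}\ge\kappa\theta\varepsilon_t$.

Let $k^*$ be the number of indices $k$ with $s_k<\theta\varepsilon_t$. For these indices $y_k=+\infty$, so $\hat v(u)\ge g_{k^*}u$. The slopes of $\phi_t$ are $\theta\varepsilon_t-s_k$, so $g_{k^*}$ maximizes $\phi_t$. Hence $(u,g_{k^*}u)\in K_t$ for all $u\ge d_{t-1}$, and

$$L(u)\le g_{k^*}u\le\hat v(u).$$

Thus $\Gamma=\min\{U,\hat v\}$ is nondecreasing. Each kink of $F_t$ now has at most one preimage of the kind counted above. This gives $N_{t-1}\le N_t+O(n)$, and $N_0=O(nT)$.

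(3) For $0\le t\le T-1$ put $\delta_t=2^{-t}$ and $c_t=1-(\delta_t-2^{-T})/10$. In the periods $1\le t\le T-1$ take

$$r_t=(\delta_t,0)',\qquad q_{t1}=q_{t2}=\frac{\delta_t}{\kappa},\qquad \varepsilon_t=\frac{2+\delta_t}{\kappa},\qquad b_t=\frac{2c_t}{2+\delta_t}.$$

In period $T$ take

$$r_T=0,\qquad q_{T1}=q_{T2}=\frac{4+2^{1-T}}{\kappa},\qquad \varepsilon_T=\frac3\kappa,\qquad b_T=0.$$

All deviations are below $1$. So independent returns $R_{tj}=r_{tj}\pm q_{tj}$, with equally likely signs, satisfy our assumptions.

Put $G_t(v)=F_t(v)+v$. We prove the following by backward induction for $t=T-1,\dots,0$.

(a) $d_t\le c_t$.

(b) All slopes of $G_t$ lie in $(-\delta_t,0)$.

(c) $G_t$ has at least $2^{T-1-t}-1$ kinks in $(c_t,1]$.

In period $T$, equal weights have the least risk, $(2+2^{-T})/\kappa\le\varepsilon_T$. Hence $d_{T-1}=0$ and $G_{T-1}(v)=-2^{-T}v$, which starts the induction.

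Assume (a)–(c) for some $t\ge1$, and write $\delta=\delta_t$, $c=c_t$. For $u\le v\le(1+\delta)u$,

$$\kappa H_t(u,v)=\max\{v-u,\ (1+\delta)u-v\},$$

and the risk limit is $\kappa H_t(u,v)\le(2+\delta)u-2c$. Since $\kappa H_t(u,v)\ge\delta u/2$, feasibility requires $u\ge4c/(4+\delta)$.

For such $u$, every admissible $v$ satisfies

$$v\ge v^0:=\max\{u,\ 2c-u\}=c+|u-c|.$$

We have $v^0\le(1+\delta/2)u$, so $\kappa H_t(u,v^0)=(1+\delta)u-v^0$. This meets the limit, because $v^0\ge2c-u$. Also $v^0\ge c\ge d_t$. Consequently

$$d_{t-1}=\frac{4c}{4+\delta}\le1-\frac{\delta}{5}\le c_{t-1},$$

which is (a).

The objective in (3.4) is at most $G_t(v)-(1+\delta)u$, with equality at $v^0$. Since $G_t$ is decreasing, $v^0$ is optimal, and

$$G_{t-1}(u)=G_t(c+|u-c|)-\delta u.$$

The slopes of this function lie in $(-2\delta,0)$, which is (b).

The point $c$ is a kink of $G_{t-1}$, since $G_t'(c;+)\ne0$. Each kink $z\in(c,1]$ of $G_t$ gives the two further kinks $z$ and $2c-z$. All these points lie in $[2c-1,1]$, and $2c-1=c_{t-1}+2^{-T}/10>c_{t-1}$. This proves (c).

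At $t=0$ we obtain at least $2^{T-1}-1$ kinks, and hence at least $2^{T-1}$ pieces. □

**Proof of Theorem 3** (1) Correctness follows from Theorem 1 and Lemma 3.

After sorting the assets, partial sums give the $2n$ points. Their lower envelope then costs $O(n\log n)$ operations per period. In (3.3) it suffices to inspect, on each segment of $h_t$, the endpoints, the zero of $\phi_t$, and the point where the two entries are equal. The functions $L$ and $U$ are envelopes of $O(n)$ lines. The construction in the proof of Theorem 1(3) therefore carries out Step 2 in $O(n\log n)$ operations.

An evaluation of (4.2) or (4.3) makes one binary search in a table and at most one call to the next period. It thus costs $O(T\log n)$ in all. Steps 1 and 3 need $O(n)$ evaluations per period, which gives the total $O(nT^2\log n)$. Step 5, including the output of the portfolios, costs $O(nT)$.

For the encoding lengths, call a number *local* if it is obtained from $\kappa$, $\theta$ and the data of one period by the formulas above, without using any $d_t$ or $y_{tk}$. Local numbers have polynomial length. The coefficients $A_i$ and $C_i$ are local, and so is $B_i$ when $A_i\ne0$.

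Each node is local or is the abscissa of an intersection of two lines. At most one of these lines is of the form $v=y_{tk}$ or $v=d_t$. So each node is local, or is the image of one such number under an affine map with local coefficients.

By (4.3) and backward induction, every node and every finite target level arises from a local number through at most $T$ such maps. The points and slopes met in (4.2), (4.3) and Step 5 arise from these numbers, from local numbers or from $W_0$ through at most $T$ further maps. All of them therefore have polynomial length.

(2) Represent $F_t$ by an ordered list of pairs $(z,F_t'(z;+))$, where $z$ runs through a finite set containing $d_t$ and all kinks. The list for $F_T$ is $\{(0,1)\}$. Both coordinates are monotone along the list. So one search finds a right derivative. One search also finds $Y_t(\sigma)$, which is the first $z$ with slope at most $\sigma$, or $+\infty$ if there is none. As all $A_i\ge0$ by Theorem 2(2), Steps 1 and 3 need only $O(n)$ searches.

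The list for $F_{t-1}$ is built cell by cell. Cell $i$ contributes $(u_i,p_i)$. If $A_i>0$, it also contributes the pairs of the old list with $\Gamma_t(u_i)<z<\Gamma_t(u_{i+1})$, where $\Gamma_t(\infty)=\infty$. These pairs are transformed by

$$(z,\sigma)\mapsto\big((z-B_i)/A_i,\ A_i\sigma-\kappa C_i\big).$$

The blocks are disjoint and already in order, and each map preserves the order of both coordinates. In particular, no list has more than $O(nT)$ entries.

Keep the list in a balanced search tree. On trees with $N$ entries, search, insertion, splitting and concatenation each take $O(\log N)$ operations (Tarjan 1983). As in Agarwal et al. (2010), store at each tree node a pending affine map for its subtree, and pass it to the children whenever the node is visited. Transforming a whole block then costs $O(1)$, and the other bounds are unchanged.

Each period uses $O(n)$ tree operations, so the total is $O(nT\log(nT))$. The tables are retained, and Step 5 is unchanged. □
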